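# Conjugate Gradient Formulas That Can Lose Their Acceleration after One Arbitrarily Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient formulas with $0\le\beta_k\le\beta_k^{\rm FR}$ are compared by their worst-case rate on slightly perturbed quadratic problems of condition number $\kappa$ and unrestricted dimension. The formulas considered reduce to linear conjugate gradients and depend regularly on the last two gradients. If $\beta_k=\beta_k^{\rm FR}$ whenever $g_k^Tg_{k-1}<0$, the rate tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as the total error tends to zero. If $\beta_k<\beta_k^{\rm FR}$ whenever $g_k^Tg_{k-1}<0$, one arbitrarily small error can slow the rate to $1-O(1/\kappa)$. For the NPRP⁺ formula, with numerator $\|g_k\|^2-(1-\lambda)|g_k^Tg_{k-1}|$, the asymptotic rate is found exactly as a function of the error size. This formula keeps the optimal rate over $N\to\infty$ iterations if and only if the total error is at most $(2-\lambda)^{-N+o(N)}$.

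## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and write $g_k=\nabla f(x_k)$. A conjugate gradient (CG) method for minimizing $f$ computes

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1}$$

The line search for $t_k$ is exact if $g_{k+1}^Td_k=0$. The strong Wolfe search asks only for sufficient decrease and $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Two classical choices of $\beta_k$ are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{\|g_k\|^2-g_k^Tg_{k-1}}{\|g_{k-1}\|^2}. \tag{2}$$

Gilbert and Nocedal [1] proved global convergence for all $|\beta_k|\le\beta_k^{\rm FR}$ under the strong Wolfe search with $\sigma<1/2$. Many formulas imitate PRP within this range. Touati-Ahmed and Storey [2] and Hu and Storey [3] introduced hybrids such as

$$\beta_k=\max\{0,\min\{\beta_k^{\rm PRP},\beta_k^{\rm FR}\}\}, \tag{3}$$

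and Dai and Yuan [4] used the same numerator over $d_{k-1}^T(g_k-g_{k-1})$. Zhang [5], with $\mu=0$, and Dai and Wen [6], with $\mu>1$, proposed

$$\beta_k=\frac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)\,|g_k^Tg_{k-1}|}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2}. \tag{4}$$

In [7], Wu et al. established sufficient descent, and global convergence under the weak Wolfe search, for

$$\beta_k^{\rm NPRP^+}=\max\left\{0,\frac{\|g_k\|^2-(1-\lambda)|g_k^Tg_{k-1}|}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2}\right\}, \tag{5}$$

where $0<\lambda<1$ and $\mu>1$. The case $\lambda=0$ is due to Yu et al. [8]. We take (5) from the convergence proof in [7, (35)]. The numerator in [7, (19)] is printed with $d_{k-1}$ in place of $g_{k-1}$; under exact line searches that version is simply FR.

With exact line searches, all these formulas give the same iterates on a convex quadratic, and their global convergence theorems are much alike. Neither fact tells us which formula is efficient. In practice the function is not quite quadratic and the search is not quite exact, so we ask which formulas keep the speed of linear CG under small errors.

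Crowder and Wolfe [9] and Powell [10] showed that a wrong initial direction can replace finite termination by linear convergence. Powell [11] showed that FR can remain slow once its direction is poor. Das Gupta et al. [12] found smooth strongly convex functions on which a few steps of FR or PRP do no better than the worst case of steepest descent. For linear CG, Hestenes and Stiefel [13] studied how errors in $g_{k+1}^Tg_k$ propagate, and Paige [14] and Greenbaum [15] explained why fast convergence survives rounding; related precision questions are collected in [16]. Karimi and Vavasis [17] proved an accelerated bound without using Krylov optimality and suggested extending it to perturbed methods. These works do not separate (3) from (4) or (5).

Our aim is to show that these formulas differ sharply. For $\kappa>1$ and $0\le s\le1$, let $R_s$ be the root in $(0,1)$ of

$$(1+R)(1+sR)=\kappa(1-R)(1-sR). \tag{6}$$

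It decreases from the steepest descent rate $R_0=(\kappa-1)/(\kappa+1)$ to the CG rate $R_1=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and

$$1-R_s\le\frac{2(1+s)}{(1-s)\kappa}\qquad(s<1). \tag{7}$$

We prove the following for quadratics of condition number at most $\kappa$.

1. Formulas (4) and (5), and a whole class containing them, can be slowed to the rate $1-O(1/\kappa)$ by one arbitrarily small relative error in $\beta_2$. An arbitrarily small departure from a quadratic can have the same effect (Theorem 10).
2. For (5), a total error $q^{-\theta N}$ in $N$ iterations, where $q=2-\lambda$ and $0<\theta\le1$, gives exactly the asymptotic rate $R_1^\theta R_{1/q}^{1-\theta}$. The lower bound needs only a slightly long first step (Theorem 11).
3. For (3), the rate tends to $R_1$ as the total error tends to zero, and the tolerance need not depend on $N$ (Theorem 8).

All three are worst-case statements with $\kappa$ fixed, and the examples have dimension $N+3$. The first two are the main results. The third, which is in the spirit of [14, 15], shows that the loss is caused by the formula.

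Section 2 derives the error propagation law. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 evaluates the rates for the parameters of [7].

## 2. The Formulas and Their Properties

We consider formulas which, under exact line searches, take the form

$$\beta_k=\phi(r_k,u_k)\,r_k^2,\qquad r_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad u_k=-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}. \tag{8}$$

The following assumption is in force throughout.

**Assumption A.** The function $\phi:[0,\infty)\times\mathbb R\to[0,1]$ is locally Lipschitz, and $\phi(r,0)=1$.

We call $\phi$ *neutral* if $\phi(r,u)=1$ for all $u\ge0$. We call it *damped* if $\phi(r,u)<1$ for all $r,u>0$ and $\phi$ is $C^1$ on $\{r>0,\ u>0,\ \phi>0\}$.

FR and the hybrids in (3) and [4] are neutral. Formula (4) is damped, with $\phi=\max\{0,1-r|u|\}$. So is (5), with $\phi=\max\{0,1-\nu|u|\}$. For (5) we allow $0\le\lambda<1$ and $\mu\ge1$, and we write $\nu=1-\lambda$ and $q=1+\nu$.

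Put $\alpha_k=1/t_k$ and

$$e_k=\beta_k\alpha_{k-1},\quad \rho_k=\frac{\beta_k}{r_k^2},\quad c_k=\frac{\alpha_kg_{k+1}^Tg_k}{\|g_k\|^2},\quad l_k=\frac{g_{k+1}^Td_k}{\|g_k\|^2},\quad \xi_k=\alpha_k(l_k-\rho_kl_{k-1}). \tag{9}$$

We set $\beta_1=e_1=\rho_1=0$, and terms with nonpositive index are zero. By (1), $-g_k^Td_k=(1-\rho_kl_{k-1})\|g_k\|^2$. The first proposition is a variant of the error propagation formulas of [13].

**Proposition 1.** *Let $A$ be symmetric, let $d_k$ satisfy (1), and write $Y_k=\alpha_k(g_{k+1}-g_k)=Ad_k+E_k$. Then*

$$d_k^TY_k=(\alpha_k+\xi_k)\|g_k\|^2,\qquad \beta_kd_{k-1}^TY_k=(c_k+\xi_k)\|g_k\|^2, \tag{10}$$

$$c_k-\rho_kc_{k-1}+e_k(1-\rho_k)+\xi_k-\rho_k\beta_k\xi_{k-1}=\frac{\beta_k(d_{k-1}^TE_k-d_k^TE_{k-1})}{\|g_k\|^2}. \tag{11}$$

*Proof.* The first relation in (10) follows from (9). Adding $g_k^TY_k=(c_k-\alpha_k)\|g_k\|^2$ gives the second. Expanding $d_k$ by (1), we also obtain

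$$\beta_kd_k^TY_{k-1}=\big[-e_k+\rho_kc_{k-1}+\rho_k\beta_k(\alpha_{k-1}+\xi_{k-1})\big]\|g_k\|^2.$$

Subtract this from the second relation. The terms containing $A$ cancel, which gives (11). □

Note that $e_ku_k=-\rho_kc_{k-1}$. On a quadratic with exact line searches, and for $u_k\ne0$, (11) therefore becomes

$$c_k=\rho_k\left(1+\frac{1-\rho_k}{u_k}\right)c_{k-1}. \tag{12}$$

Linear CG has $c_k=0$. A small negative value is left unchanged by a neutral formula, whereas (5) multiplies it by about $q>1$. This resembles a failure of Dahlquist's root condition for multistep methods [18].

Given the coefficients $t_k,\beta_k$, define polynomials by

$$G_1=P_1=1,\qquad G_{k+1}(z)=G_k(z)-t_kzP_k(z),\qquad P_{k+1}=G_{k+1}+\beta_{k+1}P_k. \tag{13}$$

On a quadratic with Hessian $A$ we have $g_k=G_k(A)g_1$ and $d_k=-P_k(A)g_1$. Eliminating $P_k$ gives

$$zG_k=-\alpha_kG_{k+1}+(\alpha_k+e_k)G_k-e_kG_{k-1}. \tag{14}$$

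We need the classical fact [13] that any positive coefficients are those of some run of linear CG. Let $v_1,v_2,\dots$ be the coordinate vectors.

**Proposition 2.** *Let $t_1,\dots,t_n,\beta_2,\dots,\beta_n>0$ and $W_k=\beta_2\cdots\beta_k$, with $W_1=1$. Let $J$ be the symmetric tridiagonal $n\times n$ matrix with $J_{kk}=\alpha_k+e_k$ and $J_{k,k+1}=-\alpha_k\sqrt{\beta_{k+1}}$. Then $G_k(J)v_1=\sqrt{W_k}\,v_k$ for $k\le n$. If $G_k(z_1)>0$ and $(-1)^{k-1}G_k(z_2)>0$ for $k\le n+1$, then the spectrum of $J$ lies in $(z_1,z_2)$.*

*Proof.* The first claim follows from (14) by induction. Also by (14), the $k$th leading minor of $J-zI$ is $\alpha_1\cdots\alpha_kG_{k+1}(z)$. Hence $J-z_1I$ and $z_2I-J$ are positive definite. □

In this run the gradients are mutually orthogonal, so the line searches are exact.

We also use *planar runs*, whose Hessian is $S=\operatorname{diag}(z_1,z_2)$ with $0<z_1<z_2$. Their gradients are denoted by $h_k$ and their directions by $p_k=-(y_{k,1}h_{k,1},\,y_{k,2}h_{k,2})$. The *state* of such a run is $X_k=(y_{k,1},\,y_{k,2},\,h_{k,1}^2/\|h_k\|^2)$. The next orbit lies between Akaike's zigzag [19] and Polyak's heavy ball method [20].

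**Proposition 3.** *Let $0<s\le1$, let $R$ solve (6) with $z_2/z_1$ in place of $\kappa$, and put*

$$t^*=\frac{(1-R)(1-sR)}{z_1},\qquad \beta^*=sR^2,\qquad X^*=\left(\frac1{1-sR},\frac1{1+sR},\frac{1-sR}2\right). \tag{15}$$

*(a) A step with coefficients $t^*,\beta^*$ maps $X^*$ to itself and multiplies the coordinates of $h_k$ by $R$ and $-R$. Its line search is exact, and $h_{k+1}^Th_k=-s\|h_{k+1}\|^2$.*

*(b) If $s=1$ and all coefficients equal $t^*,\beta^*$, then*

$$G_k(z_1)=R^{k-1}\big(1+(k-1)(1-R)\big),\qquad P_k(z_1)=kR^{k-1}, \tag{16}$$

*and the same holds at $z_2$ with $-R$ in place of $R$.*

*Proof.* By (6), $t^*z_2=(1+R)(1+sR)$. A step multiplies $h_{k,i}$ by $1-t^*z_iy_{k,i}=\pm R$ and gives $y_{k+1,i}=1\pm sRy_{k,i}=y_{k,i}$. Moreover $y_{k,1}h_{k,1}^2=y_{k,2}h_{k,2}^2$ and $h_{k,1}^2-h_{k,2}^2=-sR\|h_k\|^2$. This proves (a). Part (b) follows from (13) by induction. □

## 3. Rate of Convergence

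We now allow errors in the Hessian, the line search and the formula.

**Assumption B.** The matrix $A$ is symmetric, of any order, with spectrum in $[1,\kappa]$.

**Algorithm 4** (a $\sigma$-run of length $N$).

*Step 0.* Take $g_1\ne0$, $d_1=-g_1$, and tolerances $\sigma_k\ge0$ with $\sum_k\sigma_k\le\sigma\le1$. Set $k=1$.

*Step 1.* Take $t_k>0$ and $A_k$ such that

$$g_{k+1}=g_k+t_kA_kd_k,\qquad \|A_k-A\|\le\sigma_k,\qquad |g_{k+1}^Td_k|\le\sigma_k\|g_k\|^2. \tag{17}$$

*Step 2.* Stop if $k=N$ or $g_{k+1}=0$. Otherwise increase $k$ by one, take $\beta_k=(1+\eta_k)\phi(r_k,u_k)r_k^2$ with $|\eta_k|\le\sigma_k$, form $d_k$ by (1), and return to Step 1.

For a smooth $f$, the matrix $A_k$ is the mean Hessian on $[x_k,x_{k+1}]$. The denominators in (4), (5) and [4] are absorbed in $\eta_k$, at the cost of a constant factor in $\sigma$. Taking the supremum over all $A$ and all $\sigma$-runs that reach index $N$, define

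$$Q_N(\sigma)=\sup\frac{\|g_N\|}{\|g_1\|},\qquad R^*(\phi)=\lim_{\sigma\downarrow0}\ \limsup_{N\to\infty}Q_N(\sigma)^{1/N}. \tag{18}$$

Propositions 2 and 3(b) give $Q_N(0)\ge R_1^{N-1}$, so $R^*(\phi)\ge R_1$.

Below, $C$ denotes constants that may depend on $\kappa$, $\phi$ and other fixed parameters, but not on the run, $N$, $\sigma$ or the dimension. We write $\omega_k=\sigma_k+\sigma_{k-1}+\sigma_{k-2}$. The first lemma uses the familiar collinearity of residuals for shifted systems; see [21].

**Lemma 5.** *Let $0<m<1$ and $M>\kappa$. For small $\sigma$, every $\sigma$-run has the following properties.*

*(a) $C^{-1}\le\alpha_k\le C$, $e_k\le C$, and $\|d_k\|+\|g_{k+1}\|\le C\|g_k\|$.*

*(b) The numbers $a_k=G_{k+1}(m)/G_k(m)$ and $b_k=-G_{k+1}(M)/G_k(M)$ lie in $[C^{-1},C]$.*

*(c) $\|g_j\|\le C\|g_i\|\min\{a_i\cdots a_{j-1},\ b_i\cdots b_{j-1}\}$ for $i\le j$.*

*Proof.* We treat $(z,\iota)=(m,1)$ and $(z,\iota)=(M,-1)$ together. The matrix $B=\iota(A-zI)$ has spectrum in $[\gamma,M]$, where $\gamma=\min\{1-m,M-\kappa\}$. With $\pi_k=G_k(z)$, put

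$$\hat g_k=\frac{g_k}{\pi_k},\qquad \hat\alpha_k=\iota\alpha_k\frac{\pi_{k+1}}{\pi_k},\qquad \hat\beta_k=\beta_k\frac{\pi_{k-1}^2}{\pi_k^2},\qquad \hat d_k=-\hat g_k+\hat\beta_k\hat d_{k-1}.$$

Other hatted quantities are formed from these and $B$ as in Section 2. Proposition 1 uses $\hat g_{k+1}$ only through $\hat\alpha_k\hat g_{k+1}=\iota\alpha_kg_{k+1}/\pi_k$. It therefore applies at index $k$ as soon as $\pi_1,\dots,\pi_k\ne0$. The definitions and (14) give

$$\hat\rho_k=\rho_k,\qquad \hat c_k=\iota c_k,\qquad \hat e_k=\iota e_k\frac{\pi_{k-1}}{\pi_k},\qquad \hat\alpha_k+\hat e_k=\iota(\alpha_k+e_k-z). \tag{19}$$

Since $E_k-\beta_kE_{k-1}=\alpha_kg_{k+1}+(A-\alpha_k-e_k)g_k+e_kg_{k-1}$, they also give

$$\hat E_k-\hat\beta_k\hat E_{k-1}=\iota(E_k-\beta_kE_{k-1})/\pi_k. \tag{20}$$

Let $\zeta_j=\|\hat E_j\|/\|\hat g_j\|$. For a small constant $\delta\le1$ and $\sigma\ll\delta$, we prove by induction on $k$ that, for both values of $z$,

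$$\hat\alpha_j\ge\frac\gamma2\quad(j\le k),\qquad \sum_{j\le k}\big(\max\{\hat\xi_j,0\}+\zeta_j\big)\le\delta. \tag{21}$$

Assume (21) for $k-1$. The constants that follow do not depend on $k$ or $\delta$.

For $z=m$, the numbers $\pi_1,\dots,\pi_k$ are positive, and hence decreasing by (13). For $z=M$ they alternate in sign. In both cases $\hat e_j\ge0$ and $\hat e_j\ge\iota e_j$ for $j\le k$, and $\alpha_j\ge\gamma/2$ for $j<k$. The last relation in (19), used first at $M$ and then at $m$, bounds $\alpha_j,e_j,\hat\alpha_j,\hat e_j$ by $M$ for $j<k$.

The first relation in (10) now gives $\|d_j\|\le C\|g_j\|$, and hence $r_{j+1}\le C$, for $j<k$. By (21) the same holds with hats. One more use of (1) extends the bounds on $d_j,\hat d_j,e_j,\hat e_j$ to $j=k$, and (10) gives $\alpha_k\le C$.

From $\hat l_j=\rho_j\hat l_{j-1}+\hat\xi_j/\hat\alpha_j$ and $0\le\rho_j\le1+\sigma_j$, we get $\hat l_j\le C\delta$ for $j<k$. Thus $F_j=\hat g_j^TB^{-1}\hat g_j$ satisfies, for $j<k$,

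$$\hat\alpha_j(F_j-F_{j+1})=-(\hat g_j+\hat g_{j+1})^T(\hat d_j+B^{-1}\hat E_j)\ge(1-C\delta)\|\hat g_j\|^2\ge\frac\gamma2F_j .$$

Consequently

$$\|\hat g_j\|\le C\left(1-\frac{\gamma}{2M}\right)^{(j-i)/2}\|\hat g_i\|\qquad(i\le j\le k). \tag{22}$$

For $j\le k$, relation (20) gives $\zeta_j\le\rho_j\hat r_j\zeta_{j-1}+C\omega_j$. Next subtract $\iota$ times (11) from its hatted version. Since $(\hat e_j-\iota e_j)(1-\rho_j)\ge-C\sigma_j$, we obtain

$$\hat\xi_j\le(\rho_j\hat r_j)^2\hat\xi_{j-1}+C(\omega_j+\zeta_j+\zeta_{j-1}).$$

By (22), products of consecutive factors $\rho_j\hat r_j$ decay geometrically. The sum in (21) is therefore at most $C\sigma\le\delta$. Finally, $\|\hat d_k\|\ge(1-\rho_k\hat l_{k-1})\|\hat g_k\|$, so (10) gives

$$\hat\alpha_k\ge\gamma(1-C\delta)^2-C\sigma\ge\gamma/2.$$

This completes the induction and proves (a). Both $a_k$ and $b_k$ have the form $\hat\alpha_k/\alpha_k$, which proves (b). Part (c) follows from (22). □

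**Lemma 6.** *Let $0<s\le1$ and $R_s<R<1$. For small $\sigma$, if a $\sigma$-run has $\rho_{i+1}\cdots\rho_j\ge s^{j-i}/10$, then $\|g_j\|\le CR^{j-i}\|g_i\|$.*

*Proof.* Choose $m<1$ and $M>\kappa$ with $M/m=(1+R)(1+sR)/((1-R)(1-sR))$. Let $y_k=P_k/G_k$. By (13),

$$a_k=1-t_kmy_k(m),\qquad b_k=t_kMy_k(M)-1,$$

and Lemma 5(b) implies $0<y_k(M)\le1\le y_k(m)$. Put $a_k'=1-1/y_k(m)$ and $b_k'=1/y_k(M)-1$. Then

$$\frac{(1+b_k)(1+b_k')}{(1-a_k)(1-a_k')}=\frac Mm,\qquad a_{k-1}a_k'=\beta_k\frac{y_{k-1}(m)}{y_k(m)},\qquad b_{k-1}b_k'=\beta_k\frac{y_{k-1}(M)}{y_k(M)}. \tag{23}$$

In particular $y_k(m)/y_k(M)\le M/m$, so both $y_k(m)$ and $y_k(M)$ lie in $[m/M,M/m]$.

The functions $-\log(1-e^x)$ and $\log(1+e^x)$ are convex. Take logarithms in the first relation of (23) and use the tangents at $\log R$ and $\log(sR)$. For $i<k\le j$ this gives

$$0\ge\frac R{1-R}\log\frac{a_k}R+\frac{sR}{1-sR}\log\frac{a_k'}{sR}+\frac R{1+R}\log\frac{b_k}R+\frac{sR}{1+sR}\log\frac{b_k'}{sR}. \tag{24}$$

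Let $D=\log(\|g_j\|/(R^{j-i}\|g_i\|))$. With sums over $i<k\le j$, Lemma 5, (23) and the hypothesis yield

$$\sum\log\frac{a_k}R\ge D-C,\qquad \sum\log\frac{a_ka_k'}{sR^2}\ge2D-C,$$

and likewise for $b_k$. Because $s\le1$, the sum of the right sides of (24) is a fixed nonzero combination of these four sums with nonnegative weights. Hence $D\le C$. □

**Lemma 7.** *For small $\sigma$, every $\sigma$-run satisfies $|c_1|\le C\sigma_1$ and*

$$|c_k-\rho_kq_kc_{k-1}|\le C\omega_k,\qquad q_k=1+\frac{1-\phi(r_k,u_k)}{u_k},\qquad |q_k|\le C, \tag{25}$$

*where $q_k=1$ if $u_k=0$. Moreover, for each $R\in(R_1,1)$ there is $\bar c>0$ such that, for small $\sigma$,*

$$|c_k|\le\bar c\ \ (i\le k<j)\quad\Longrightarrow\quad\|g_j\|\le CR^{j-i}\|g_i\|. \tag{26}$$

*Proof.* The first claims follow from (11), Lemma 5(a) and Assumption A.

For (26), choose $s<1$ with $R_s<R$, and let $C_0\ge1$ be the constant of Lemma 6. We have $|u_k|=|c_{k-1}|/(\alpha_{k-1}r_k^2)$. So if $\bar c$ and $\sigma$ are small, every $k\in(i,j]$ with $r_k\ge R/C_0$ has $\rho_k\ge s$. Cut $[i,j]$ at the remaining indices and apply Lemma 6 to each piece. Each cut costs one further factor $C_0$, which is cancelled by $r_k<R/C_0$. □

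**Theorem 8.** *Suppose that Assumptions A and B hold and $\phi$ is neutral. For each $R\in(R_1,1)$ there are $C,\sigma>0$ such that $Q_N(\sigma)\le CR^N$ for all $N$. Hence $R^*(\phi)=R_1$.*

*Proof.* If $c_{k-1}\le0$, then $q_k=1$. If $c_{k-1}>0$, then $-\Lambda\le q_k\le1$ for a constant $\Lambda\ge1$. By (25), $V_k=\max\{\Lambda c_k,-c_k\}$ satisfies $V_k\le(1+\sigma_k)V_{k-1}+C\omega_k$. Thus $|c_k|\le C\sigma$ for all $k$, and (26) applies. □

**Lemma 9.** *Let $\phi=\max\{0,1-\nu|u|\}$ and $R_1<R<R_{1/q}<R'<1$. For small $\sigma>0$,*

$$Q_N(\sigma)\le CR^{K}(R')^{N-K},\qquad K=\min\{N,\log_q(1/\sigma)\}. \tag{27}$$

*Proof.* Here $|q_k|\le q\le2$. By Lemma 7,

$$|c_k|\le q\rho_k|c_{k-1}|+\omega_k',\qquad \sum\omega_k'\le\Omega:=C\sigma .$$

Call an index $l$ *small* if $|c_l|\le2\Omega$. The index 1 is small. After a small index $l$ we have $|c_k|\le6\Omega q^{k-l}$. So $|c_k|$ needs at least $T=\log_q(\bar c/(6\Omega))$ steps to exceed the threshold $\bar c$ of (26).

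Consider a maximal block of indices that are not small, in which $\bar c$ is exceeded. Let $i$ and $j$ be the first and last indices of the block with $|c_k|>\bar c$. Then $|c_i|\le5\bar c$, and

$$\prod_{k=i+1}^jq\rho_k\ge\frac{|c_j|}{|c_i|}\prod_{k=i+1}^j\left(1-\frac{\omega_k'}{2\Omega}\right)\ge\frac1{10}.$$

By Lemmas 6 and 5(a), $\|g_{j+1}\|\le C(R')^{j+1-i}\|g_i\|$.

Outside these intervals $[i,j+1]$, estimate (26) applies. Each interval is preceded by at least $T$ steps of this second kind. For small $\sigma$ we have $C^2(R/R')^T\le1$, so the constants do not accumulate. The first $\min\{T,N-1\}$ steps proceed at the rate $R$, which gives (27). □

## 4. Loss of Acceleration

The examples are direct sums of a slow planar run and a linear CG run with the same coefficients. At first the CG part dominates, so the sum is almost free of error. Later the planar part takes over.

We use the stable manifold theorem in the following form [22, Theorem 5.1]. Let a $C^1$ map have a fixed point, and let $E$ be the spectral subspace of its derivative for the eigenvalues of modulus less than one. Then there is a $C^1$ manifold through the fixed point, tangent to $E$, on which orbits converge to that point exponentially.

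**Theorem 10.** *Suppose that Assumption A holds and $\phi$ is damped. There is a constant $C_\phi$ such that for each $\kappa>1$ some $s\in(0,1)$ satisfies $R_s\ge1-C_\phi/\kappa$ and has the following property. For every $\sigma>0$ there is $c>0$ such that, for every $N$, a run of (1) and (8) in $\mathbb R^{N+3}$ with exact line searches has*

$$\|g_N\|\ge cR_s^N\|g_1\|. \tag{28}$$

*The run can be chosen in either of two ways.*

*(i) The function is a quadratic whose Hessian satisfies Assumption B. The coefficient $\beta_2$ has relative error at most $\sigma$, and all other $\beta_k$ are exact.*

*(ii) All $\beta_k$ are exact. The function is $C^\infty$ and strongly convex, and its Hessian is everywhere within $\sigma$ of one matrix satisfying Assumption B.*

*In particular, $R^*(\phi)\ge1-C_\phi/\kappa$.*

*Proof.* The function $\phi(R_s,s)-s$ is positive at $s=0$ and negative at $s=1$. Choose a zero $s$. For $\kappa\ge4$, the point $(R_s,s)$ lies in the compact set $\{(r,u)\in[1/3,1]\times[0,1]:\phi(r,u)=u\}$, which does not meet $u=1$. Hence (7) gives $C_\phi$, and taking $C_\phi\ge4$ covers $\kappa<4$.

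Let $S=\operatorname{diag}(1,\kappa)$ and $H_k=\|h_k\|^2$. We first build a planar run with exact line searches, indexed by all integers, together with numbers $W_k=\beta_kW_{k-1}>0$, such that

$$\beta_k=\phi(r_k,u_k)r_k^2,\qquad r_k^2=\frac{H_k+W_k}{H_{k-1}+W_{k-1}},\qquad u_k=-\frac{h_k^Th_{k-1}}{H_k+W_k}>0. \tag{29}$$

*The forward part.* When $W_{k-1}=0$, the right side of the equation for $\beta_k$ does not depend on $\beta_k$. By the implicit function theorem, (29) defines a $C^1$ map on the pairs $(X_k,W_k/H_k)$ near $(X^*,0)$. This point is fixed, by Proposition 3(a).

The map multiplies the last coordinate by $\beta_kH_{k-1}/H_k$, which equals $s$ at the fixed point. The differential of this coordinate is thus a left eigenvector with eigenvalue $s<1$, so it does not vanish on $E$. The stable manifold therefore contains points with $W/H>0$ arbitrarily near the fixed point. One such point gives an orbit for $k\ge0$ with $\|h_k\|\ge c'R_s^k$.

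*The backward part.* Put $w=p_k+h_k$. Suppose that $w\perp h_k$ and $h_{k+1}^Th_k<0$, as holds for $k=1$. By (10), $w^TSp_k<0$, so

$$\chi_k=\frac{w^TSw}{h_k^TSw}\in(0,1).$$

For $\bar\rho\in[\chi_k,1]$ put $\tau=\bar\rho H_k/(w^TSw)$ and

$$h_{k-1}=h_k-\tau Sw,\quad \beta_k=\frac{\bar\rho H_k}{H_{k-1}},\quad t_{k-1}=\tau\beta_k,\quad p_{k-1}=\frac w{\beta_k},\quad W_{k-1}=\frac{W_k}{\beta_k}.$$

Here $h_{k-1}^Tw=-\bar\rho H_k$, so $h_{k-1}\ne0$ and $p_{k-1}+h_{k-1}\perp h_{k-1}$. These formulas define an exact line search step that leads to $(h_k,p_k)$. With $\zeta_k=H_k/(H_k+W_k)$, we have

$$\frac{\beta_k}{r_k^2}=1-\zeta_k(1-\bar\rho),\qquad u_k=\zeta_k\bar u,\qquad \bar u=\frac{\bar\rho}{\chi_k}-1. \tag{30}$$

At $\bar\rho=\chi_k$ we have $\beta_k/r_k^2<1=\phi$. At $\bar\rho=1$ we have $\beta_k/r_k^2=1>\phi$, because $\phi$ is damped. Some intermediate value $\bar\rho_k$ therefore solves (29), and the construction continues indefinitely.

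*The initial error.* We claim that $\inf_{k\le1}\zeta_k(1-\chi_k)=0$. Suppose instead that the infimum is $\delta>0$. Then $H_k/W_k$ is bounded below. Since $H_{k-1}/W_{k-1}=\bar\rho_kH_k/W_k$, it follows that $\sum_{k\le1}(1-\bar\rho_k)<\infty$. Hence $\bar u_k\ge\delta/2$ for all sufficiently negative $k$.

Apply (12) to the planar run, whose values of $\rho$ and $u$ are $\bar\rho_k$ and $\bar u_k$. Its quantity $c_k$ has a nonzero limit as $k\to-\infty$. Also $\alpha_k=p_k^TSp_k/H_k\le\kappa$, because $w^TSw<h_k^TSw$. Thus $|c_{k-1}|\le\kappa\|h_k\|/\|h_{k-1}\|$, and this ratio of norms is bounded below. It is at most $\sqrt\kappa$, since the planar objective decreases.

It follows that $(r_k,u_k)$ stays in a compact subset of $(0,\infty)^2$ while $\phi(r_k,u_k)\to1$. This is impossible for a damped formula, and the claim is proved.

Choose $k$ with $\eta=\zeta_k(1-\chi_k)\le\sigma$. Replace the backward step at $k$ by the one with $\bar\rho=\chi_k$, and renumber $k-1$ as 1. Now $h_1$ and $p_1$ are both orthogonal to $h_2$ in the plane, and $h_1^Tp_1=-H_1$. So $p_1=-h_1$. By (30), $u_2=0$ and $\beta_2=(1-\eta)r_2^2$.

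*The quadratic.* At each step, $w\perp h_k$ and $h_k^TSw>0$ imply that the first coordinates of $w$ and $h_k$ have opposite signs. Hence $h_{k-1,1}h_{k,1}>0$. Since $h_{k-1}^Th_k\le0$, we also have $h_{k-1,2}h_{k,2}<0$. Thus $G_k(1)>0$ and $(-1)^{k-1}G_k(\kappa)>0$.

Take $J$ of order $N+1$ from Proposition 2, and let $A=J\oplus S$ and $g_1=\sqrt{W_1}\,v_1\oplus h_1$. Then $g_k=\sqrt{W_k}\,v_k\oplus h_k$, all line searches are exact, and (29) is formula (8) for $k\ge3$. Since $\|g_N\|\ge\|h_N\|$ and $\|g_1\|$ does not depend on $N$, this proves (i).

For (ii), let $f$ be this quadratic. All later iterates satisfy $f(x_k)\le f(x_1)-\|g_1\|^2/(2\kappa)$, so convexity gives $\|x_k-x_1\|\ge\|g_1\|/(2\kappa)$. Let $b$ be smooth, equal to 1 near 0 and to 0 on $[1/2,\infty)$. Add to $f$ the function

$$\frac{\eta}{1-\eta}\,g_1^T(x-x_1)\;b\!\left(\frac{4\kappa^2\|x-x_1\|^2}{\|g_1\|^2}\right).$$

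The Hessian changes by $O(\kappa\eta)$, which is below $\min\{\sigma,1/2\}$ for small $\eta$. The first gradient becomes $g_1/(1-\eta)$, and the gradients at the other iterates are unchanged. So the exact formula produces the same $x_2$ and $d_2$ as in (i), and the same iterates thereafter. □

The constant $c$ in (28) depends on $\sigma$, because the CG part converges quickly while it hides the planar part. For (5) we can make this first phase as slow as the worst case of linear CG. The result matches Lemma 9.

**Theorem 11.** *Let $\kappa>1$, $0\le\lambda<1$, $\mu\ge1$, $q=2-\lambda$, and let $\phi$ correspond to (5). Then $R^*(\phi)=R_{1/q}$, and for $0<\theta\le1$,*

$$\lim_{N\to\infty}Q_N\big(q^{-\theta N}\big)^{1/N}=R_1^{\theta}\,R_{1/q}^{1-\theta}. \tag{31}$$

*Moreover, let $0<\bar R<R_1^\theta R_{1/q}^{1-\theta}$. For all large $N$ there are a quadratic on $\mathbb R^{N+3}$ satisfying Assumption B and a run of (1), with (5) evaluated exactly, such that*

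$$0<g_2^Td_1\le q^{-\theta N}|g_1^Td_1|,\qquad g_{k+1}^Td_k=0\ \ (2\le k\le N),\qquad \|g_N\|\ge\bar R^N\|g_1\|. \tag{32}$$

*Proof.* The upper bounds follow from Lemma 9. Letting $\theta\downarrow0$ in (31) will give $R^*(\phi)\ge R_{1/q}$. It therefore suffices to construct a $q^{-\theta N}$-run satisfying (32).

Put $s=1/q$ and $K=\lceil\theta N\rceil$. Fix $1<z_1<z_2<\kappa$, and let $\varrho$ and $R$ be the numbers $R_1$ and $R_s$ for the ratio $z_2/z_1$. We take this ratio so close to $\kappa$ that $\varrho^\theta R^{1-\theta}>\bar R$.

*Step 1. The equations.* For any positive coefficients, symmetric $A$ and vector $g_1$, define $g_k,d_k$ through (13). With $W_k=\beta_2\cdots\beta_k$, put

$$n_k=\frac{\|g_k\|^2}{W_k},\qquad L_k=\frac{g_{k+1}^Td_k}{W_k},\qquad \Gamma_k=\frac{\alpha_kg_{k+1}^Tg_k}{W_k},$$

$$\Psi_k=n_k-n_{k-1}+\frac{\nu\Gamma_{k-1}}{e_k}-\mu L_{k-1}\qquad(k\ge2). \tag{33}$$

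These quantities add over direct sums. If $\Gamma_{k-1}<0\le L_{k-1}$, the equation $\Psi_k=0$ says precisely that $\beta_k$ is given by (5). Clearing denominators in (11) gives

$$\Gamma_k-\Gamma_{k-1}+e_k(n_k-n_{k-1})+\alpha_k(L_k-L_{k-1})-e_k(L_{k-1}-L_{k-2})=0, \tag{34}$$

or equivalently

$$\Gamma_k=q\Gamma_{k-1}-e_k\big[\Psi_k+(\mu-1)L_{k-1}+L_{k-2}\big]-\alpha_k(L_k-L_{k-1}). \tag{35}$$

We shall arrange that $t_1=t_2$ and $L_k=\Psi_k=0$ for $2\le k\le N$. In that case $\Gamma_k=-\Lambda_kL_1$, where

$$\Lambda_1=\alpha_1,\qquad \Lambda_2=\nu\alpha_1+(\mu-1)e_2,\qquad \Lambda_k=q^{k-3}(q\Lambda_2+e_3)\quad(k\ge3). \tag{36}$$

*Step 2. The coefficients and the planar part.* Let $\tau=(\tau_k,\tau_k')_{2\le k\le N}$ range over the cube $\|\tau\|_\infty\le N^{-8}$, and set later entries to zero. A superscript $h$ marks the quantities of Step 1 for a planar run with Hessian $S=\operatorname{diag}(z_1,z_2)$. We require

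$$L_k^h=\tau_kn_k^h,\qquad \Psi_{k+1}^h=\tau_{k+1}'n_{k+1}^h\qquad(K\le k\le N+1). \tag{37}$$

Written out, these equations are

$$h_{k+1}^Tp_k=\tau_k\|h_k\|^2,\qquad \beta_{k+1}(1+\mu\tau_k)\|h_k\|^2=(1-\tau'_{k+1})\|h_{k+1}\|^2+\nu h_{k+1}^Th_k.$$

They determine $t_k$, $\beta_{k+1}$ and $X_{k+1}$ as smooth functions of $(X_k,\tau_k,\tau_{k+1}')$ near $(X^*,0,0)$. Since $1-\nu s=s$, Proposition 3(a) shows that $X^*$ is fixed when $\tau=0$. Thus

$$X_{k+1}-X^*=D(X_k-X^*)+O(\|X_k-X^*\|^2+\|\tau\|_\infty)$$

for a fixed $3\times3$ matrix $D$.

Solve the linear recurrence forward on the generalized eigenspaces of $D$ with eigenvalues of modulus at most one, and backward on the others. This gives a solution operator of norm $O(N^3)$ in the maximum norm. For large $N$, the contraction principle then gives a solution of (37) with $\|X_k-X^*\|\le N^{-4}$, depending continuously on $\tau$.

For $t_1,\dots,t_{K-2}$ and $\beta_2,\dots,\beta_{K-1}$, use the constants of Proposition 3(b), whose rate is $\varrho$. One step remains to join the two parts. Let $y_i=P_{K-1}(z_i)/G_{K-1}(z_i)$. By (16), both $y_i$ lie in $[C^{-1},C]$, and $y_1/y_2\le\sqrt{z_2/z_1}$. By (13), the first two coordinates of $X_K$ are reached if

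$$t_{K-1}z_1+a\beta_K=\frac1{y_1},\qquad t_{K-1}z_2-b\beta_K=\frac1{y_2},$$

where $a=1/(y_{K,1}-1)>0$ and $b=1/(1-y_{K,2})>0$. The solution is

$$t_{K-1}=\frac{b/y_1+a/y_2}{bz_1+az_2},\qquad \beta_K=\frac{z_2/y_1-z_1/y_2}{bz_1+az_2}.$$

Both numbers lie in $[C^{-1},C]$. This step multiplies $G_{K-1}(z_1)$ by $a\beta_Ky_1>0$ and $G_{K-1}(z_2)$ by $-b\beta_Ky_2<0$.

Choose $h_1$ with positive entries so that the third coordinate of $X_K$ is reached and $n_K^h=1$. All coefficients now lie in $[C^{-1},C]$. Up to constant factors,

$$n_k^h\asymp(k/K)^2\quad(k\le K),\qquad n_k^h\asymp q^{k-K},\quad W_k\asymp\varrho^{2K}(sR^2)^{k-K}\quad(k\ge K). \tag{38}$$

The sign conditions of Proposition 2 hold, so its matrix $J$ of order $N+1$ has spectrum in $(z_1,z_2)$.

*Step 3. A first-order correction.* Keep the coefficients fixed. Consider the matrix $J+\varepsilon Z$, with $Z$ symmetric tridiagonal, and the initial gradient $v_1$. Dots denote derivatives at $\varepsilon=0$. The vector $g_k$ lies in the span of $v_1,\dots,v_k$. Induction with (14) gives

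$$v_k^Tg_k=\sqrt{W_k}\prod_{j<k}\left(1+\varepsilon\frac{Z_{j,j+1}}{J_{j,j+1}}\right),\qquad v_k^Tg_{k+1}=-\varepsilon t_k\,(v_k^Tg_k)\sum_{j\le k}Z_{jj}.$$

Therefore

$$\dot n_k=2\sum_{j<k}\frac{Z_{j,j+1}}{J_{j,j+1}},\qquad \dot\Gamma_k=-\sum_{j\le k}Z_{jj}. \tag{39}$$

We choose $Z$ so that

$$\dot L_k=\tau_kn_k^h-L_k^h,\qquad \dot\Psi_k=\tau_k'n_k^h-\Psi_k^h\quad(2\le k\le N),\qquad \dot\Gamma_N=0. \tag{40}$$

The right sides are bounded for $k\le K$, and they vanish for $k>K$ by (37).

To find $Z$, solve (35) backward from $\dot\Gamma_N=0$ down to $\dot\Gamma_3$. The solution is bounded because $q>1$. Since $\Lambda_3\ge C^{-1}$, the equations (35) for $k=1,2,3$ then determine bounded $\dot L_1,\dot\Gamma_1,\dot\Gamma_2$. Next (33) determines bounded differences $\dot n_k-\dot n_{k-1}$, and (39) determines $Z$, whose last row and column we set to zero. Because (34) determines the $\dot L_k$ from the $\dot n_k$ and $\dot\Gamma_k$, this $Z$ satisfies (40). It is continuous in $\tau$, and $\|Z\|\le C$.

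*Step 4. The remainder.* Recurrence (13) acts on $(G_k,P_k)$ by the matrix

$$\begin{pmatrix}1&-t_kz\\ 1&\beta_{k+1}-t_kz\end{pmatrix}.$$

For the coefficients (15) and $z\in[z_1,z_2]$, its determinant is $sR^2$ and its trace has modulus at most $(1+s)R$. So its spectral radius is at most $R$, and its $j$th power has norm at most $CNR^j$ for $j\le N+1$. If every factor is perturbed by $O(N^{-2})$, expanding the product shows that this bound grows by at most $(1+C/N)^{N+1}\le C$. The same argument applies to the initial coefficients, with rate $\varrho$. Hence, by (38),

$$G_k(z)^2+P_k(z)^2\le CN^6\,W_kn_k^h$$

for all $z$ within $N^{-2}$ of $[z_1,z_2]$.

The quantities $L_k,\Psi_k,\Gamma_k$ of $J+\varepsilon Z$ are therefore bounded by $CN^6n_k^h$ for $|\varepsilon|\le N^{-2}/C$. They are polynomials in $\varepsilon$ of degree at most $2N$ that vanish at $\varepsilon=0$. Markov's inequality states that a polynomial $p$ of degree $n$ satisfies $\max|p'|\le(n^2/\varepsilon_0)\max|p|$ on $[-\varepsilon_0,\varepsilon_0]$. Applying it twice bounds the second derivatives by $CN^{14}n_k^h$.

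*Step 5. The exact solution.* Take $\varepsilon=N^{-23}$ and

$$A=(J+\varepsilon Z)\oplus S,\qquad g_1=v_1\oplus\sqrt\varepsilon\,h_1.$$

Assumption B holds for large $N$. By (40) and Step 4,

$$(L_k,\Psi_k)=\varepsilon n_k^h\big[(\tau_k,\tau_k')+\Phi_k(\tau)\big]\qquad(2\le k\le N),$$

where $\Phi$ is continuous and $\|\Phi\|_\infty\le CN^{-9}$. Thus $-\Phi$ maps the cube into itself. By Brouwer's theorem it has a fixed point, at which $L_k=\Psi_k=0$ for $2\le k\le N$.

At this point, $\dot\Gamma_N=0$, Step 4 and Proposition 3(a) give

$$\Gamma_N=\varepsilon n_N^h\left(-\frac{sR^2}{t^*}+o(1)\right).$$

But $\Gamma_N=-\Lambda_NL_1$. By (36) and (38),

$$0<L_1\le C\varepsilon q^{-K}.$$

All $\Gamma_k=-\Lambda_kL_1$ are then negative, so every $\beta_k$ with $2\le k\le N$ is given by (5).

Since $1\le\|g_1\|^2\le2$, the only nonzero errors in Algorithm 4 are $l_1$ and $\eta_2$, and both are $o(q^{-\theta N})$. Finally,

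$$\|g_N\|^2\ge\varepsilon n_N^hW_N\ge C^{-1}N^{-23}\varrho^{2K}R^{2(N-K)},$$

which proves (32). □

For any fixed Wolfe parameters as in [7], the steps in (32) are admissible when $N$ is large. The example is thus a run of the NPRP⁺ method itself, in exact arithmetic.

**Corollary 12.** *Fix $\kappa>1$ and let $0<\sigma_N\le1$. For formula (5), $Q_N(\sigma_N)^{1/N}\to R_1$ if and only if $\limsup\sigma_N^{1/N}\le1/(2-\lambda)$. For a neutral formula, $\sigma_N\to0$ suffices.*

*Proof.* Use (31), the monotonicity of $Q_N$ in $\sigma$, the inequalities $R_{1/q}>R_1$ and $Q_N(0)\ge R_1^{N-1}$, and Theorem 8. □

## 5. Numerical Values

The experiments in [7] use $\lambda=0.3$, so $q=1.7$. By Corollary 12, keeping the CG rate in the worst case costs $\log_2 1.7\approx0.77$ bits of line search accuracy per iteration. Table 1 evaluates the asymptotic formulas; it does not report experiments. The middle columns give $\ln10/\ln(1/R)$. The last column gives $\ln q/\ln(1/R_1)$, the digits of line search accuracy needed for each digit gained at the CG rate.

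Table 1: Worst-case asymptotic costs for $\lambda=0.3$.

| $\kappa$ | Iterations per digit, (3), rate $R_1$ | Iterations per digit, (5), rate $R_{1/q}$ | Digits of accuracy per digit, (5) |
|---|---|---|---|
| $10^2$ | 11.5 | 33.5 | 2.64 |
| $10^4$ | 115 | $2.99\times10^3$ | 26.5 |
| $10^6$ | $1.15\times10^3$ | $2.98\times10^5$ | 265 |

## 6. Conclusion

Sufficient descent, global convergence and reduction to linear CG do not together ensure that a formula stays accelerated under small errors. For the class (8), in the worst case over all dimensions, we have shown that (1) neutral formulas keep the CG rate in the limit of small total error; (2) every damped formula can fall to the rate $1-O(1/\kappa)$ after one arbitrarily small error; (3) for NPRP⁺ the trade-off between accuracy and rate is exactly (31). The defect is easy to remove. Replacing $|g_k^Tg_{k-1}|$ by $\max\{0,g_k^Tg_{k-1}\}$ makes (4) and (5) neutral, and for $\mu>1$ it preserves $g_k^Td_k\le-(1-1/\mu)\|g_k\|^2$. How often the slowdown occurs on typical problems, and the worst case in a fixed dimension, are not settled here.
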